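\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\sNG}{\mathrm{NG}}
\newcommand{\sNI}{\mathrm{NI}}
\newcommand{\ow}{\overline{w}}
\newcommand{\uw}{\underline{w}}
\newcommand{\om}{\overline{\mu}}
\newcommand{\um}{\underline{\mu}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\avg}[1]{\langle #1\rangle}

\title{A Short Proof of the Long-Term Utility Theorem\\ for Multi-Stage Selective Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In strategic classification, an agent can raise its score by improving or, more cheaply, by gaming. Huang, Alkarmi and Liu place such an agent on a ladder of selective classifiers. Their main theorem gives a condition on the spacing of the thresholds under which a myopic agent that never games earns at least as much, in the long run, as one that never improves. We give a short, self-contained proof. It counts level crossings along a sample path and telescopes the honest agent's effort, and it needs no stationary distribution or ergodic theorem. It also gives a strict inequality under a weaker hypothesis. The spacing condition is written in terms of an interior level, and our proof covers every ladder that has one. For two-level ladders we show that the statement is false.
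\end{abstract}

\section{Introduction}

A person who knows how a test is scored can pass it by becoming more qualified or by merely appearing so. If the second option is cheaper and the test is taken once, there is no reason to choose the first. Repeated testing changes this. A skill carries over to the next test, up to some depreciation, while a faked score has to be bought again in full.

Huang, Alkarmi and Liu \cite{HAL} study this effect on a ladder of $I$ classifiers, each of which promotes the agent, demotes it, or abstains. They compare a myopic agent that never games (NG) with one that never improves (NI). Their main result \cite[Theorem 4.3]{HAL} is that NG has at least the long-term utility of NI when the threshold increment is below an explicit bound. Their argument, the only one we know of, discretizes the state space, constructs both stationary distributions, and proves an ergodic theorem by truncation and perturbation. It then derives detailed balance and utility formulas, and compares these with three auxiliary geometric distributions. Appendix~\ref{app:related} reviews related work and credits the ideas we borrow.

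We instead measure each agent's \emph{loss}, the amount by which its utility falls short of the top reward. In the long run NG pays only for depreciation, and its loss is at most about one level's reward. If NI does not game at the top level, it cannot stay there, and it loses more. The only role of the bound on the increment is to ensure that NI does not game at the top and to separate the two unit costs. Our contributions are the following.
\begin{enumerate}
\item We prove \cite[Theorem 4.3]{HAL}, with its bound unchanged and a strict conclusion, for all $I\ge3$ (Theorem~\ref{thm:main}). The proof consists of a calculus lemma, a crossing identity and a loss estimate for each agent. It invokes no result of \cite{HAL}.
\item We obtain it from a simpler criterion, which also applies to unevenly spaced thresholds (Theorem~\ref{thm:criterion}).
\item We show that the statement fails for $I=2$, and also when the model's abstention function is rescaled. We also point out two steps of the original argument that fail on an instance covered by the theorem (Section~\ref{sec:examples}).
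\end{enumerate}

\section{Problem Formulation}\label{sec:problem}

The model is that of \cite{HAL}.

\paragraph{Agent} At time $t$ the agent has a level $i_t\in[I]$ and an attribute $x_t\ge0$, with $i_0=1$ and $x_0$ arbitrary. It chooses an effort $a_t\ge0$ and shows the feature $z_t=x_t+a_t$. Fix a retention factor $\gamma\in(0,1)$. The NG agent pays $c^\sNG$ per unit of effort and has $x_{t+1}=\gamma z_t$. The NI agent pays $c^\sNI$ and has $x_{t+1}=\gamma x_t$. Gaming is cheaper: $0<c^\sNI<c^\sNG$.

\paragraph{Classifier} Level $i$ has a threshold $\mu_i\ge0$, and we call $w_t=z_t-\mu_{i_t}$ the \emph{margin}. Put $\eta=\sigma(\alpha w_t)$, where $\sigma(y)=1/(1+e^{-y})$ and $\alpha>0$.\footnote{This is the parametrization used in the analysis of \cite{HAL}, where the slope is called both $\theta$ and $\alpha$.} The classifier abstains with probability $h(\eta)=4\eta(1-\eta)$. Otherwise it promotes with probability $\eta$ and demotes with probability $1-\eta$. The level changes by $0$, $+1$ or $-1$ accordingly, except that it cannot leave $[I]$.

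\paragraph{Agent policy} Level $i$ pays $ri$, with $r>0$. Each agent chooses $a_t$ to maximize $u_t=r\,\mathbb{E}[i_{t+1}\mid i_t,z_t]-ca_t$, where $c$ is its unit cost. Its long-term utility is $\hat u=\lim_T\frac1T\sum_{t<T}u_t$.

\paragraph{Normalization} Multiplying attributes and thresholds by $\alpha$ and dividing utilities by $r$ replaces $c$ by $c/(r\alpha)$. This changes neither the hypotheses nor the conclusions of our theorems, so we take $r=\alpha=1$. With $\tau=\tanh(w/2)$, the probabilities of promotion and demotion at margin $w$, and their difference, are
\[
P(w)=\tfrac12\tau^2(1+\tau),\qquad Q(w)=P(-w)=\tfrac12\tau^2(1-\tau),\qquad F(w)=\tau^3 .
\]
$P$ increases for $\tau>0$, and $Q$ decreases for $\tau<0$ and for $\tau>2/3$. Since $w\ge3.07$ gives $\tau>0.91$,
\begin{equation}\label{eq:tail}
P(w)=Q(-w)>0.79\quad\text{and}\quad Q(w)=P(-w)<\tfrac3{80}\qquad\text{for }w\ge3.07 .
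\end{equation}

\section{Optimal Agent Policy and Its Constants}\label{sec:policy}

Fix a unit cost $c$ and let
\[
G(i,w)=P(w)\one\{i<I\}-Q(w)\one\{i>1\}-cw .
\]
Then $u_t=i_t+G(i_t,w_t)+c(x_t-\mu_{i_t})$, so the agent maximizes $G(i_t,\cdot)$ over $[x_t-\mu_{i_t},\infty)$. As in \cite{HAL}, the following is assumed throughout, for both unit costs.

\begin{assumption}[{\cite[Assumption 3.1]{HAL}}]\label{asm}
Each $G(i,\cdot)$ has a local maximizer, and no local maximizer has a higher value than the rightmost one, $\ow_i$.
\end{assumption}

Let $\uw_i=\inf\{w:G(i,w)\le G(i,\ow_i)\}$, $\om_i=\mu_i+\ow_i$ and $\um_i=\mu_i+\uw_i$. Since $G(i,w)\to\mp\infty$ as $w\to\pm\infty$, its maximum over $[y,\infty)$ is attained at $y$ or at a local maximizer. Hence
\begin{equation}\label{eq:window}
G(i,\uw_i)=G(i,\ow_i),\qquad\text{and}\qquad G(i,w)\le G(i,\ow_i)\iff w\ge\uw_i .
\end{equation}
With ties broken in favor of effort, the best response at level $i$ is therefore
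\begin{equation}\label{eq:br}
a=(\om_i-x)\,\one\{\um_i\le x<\om_i\}.
\end{equation}
All interior levels share the constants $\ow_2$ and $\uw_2$. The main theorem is stated in terms of these, so we let $I\ge3$ from now on, except in the two-level example of Section~\ref{sec:examples}.

\begin{lemma}\label{lem:const}
Assumption~\ref{asm} implies $0.032<c<0.21$ and the following.
\begin{enumerate}[(i)]
\item Bottom level: $\ow_1>0$ and $P(\ow_1)>3/4$.
\item Interior levels: $\ow_2>3.07$, $\uw_2<-5$ and $1-P(\ow_2)\ge5c/6$. The product $ce^{\ow_2}$ decreases in $c$, and
\[
2-1.35c<c(\ow_2-\uw_2)<2-c .
\]
\item Top level: $-2/3<\ow_I<0$, $Q(\ow_I)<0.068$ and $G(I,\ow_I)>0$.
\end{enumerate}
\end{lemma}

Lemma~\ref{lem:const} says that effort below the top buys a likely promotion, while effort at the top buys a likely abstention. The proof is in Appendix~\ref{app:policy}.

\section{Comparing Improvement and Gaming in the Long Term}\label{sec:long}

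Superscripts NG and NI indicate which agent is meant. All proofs for this section are in Appendix~\ref{app:long}.

\subsection{Incremental thresholds}

\begin{definition}[{cf.\ \cite[Definition 4.1]{HAL}}]\label{def:inc}
The thresholds are \emph{incremental} if, for $2\le i\le I$,
\[
\text{(a) }\ \um_1^\sNG\le0,\qquad
\text{(b) }\ \om_{i-1}^\sNG<\om_i^\sNG,\qquad
\text{(c) }\ \um_i^\sNG\le\gamma\om_{i-1}^\sNG .
\]
\end{definition}

Algorithm 1 of \cite{HAL} returns thresholds $\mu_i=(i-1)\Delta\mu$ with $\Delta\mu>0$, so (a) reads $\uw_1^\sNG\le0$. Its first test is (b) and (c) at $i=2$. Its loop tests (c) at $3\le i<I$, where (b) is automatic. Its final test is (b) and (c) at $i=I$. This is all we use about the algorithm. As printed, it does not make a three-level output conditional on the first test, so for $I=3$ we rely on the final test only.

Let $l=\max\{i:\um_i^\sNI\le0\}$ be the highest level at which an agent with zero attribute games. The set contains $1$ by (a), since effort that is worth the price $c^\sNG$ is strictly profitable at the price $c^\sNI$.

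\subsection{Analysis of long-term levels and effort}

On a given sample path, write $\avg{y_t}$ for the limit of $\frac1T\sum_{t<T}y_t$ along any sequence of horizons on which the finitely many bounded averages used below all converge. Put $q_i=\avg{\one\{i_t=i\}}$, and call $L=I-\avg{u_t}$ the \emph{loss}. Our bounds on $L$ depend on neither the path nor the sequence. They thus compare the lower limit of NG's average utility with the upper limit of NI's.\footnote{The limits exist almost surely, although the proof does not need this. Under NG, $x_t$ has the form $\gamma^kx_0$ or $\gamma^k\om_j$ and is at least $\gamma\om_1>0$ for $t\ge1$, so $(i_t,x_t)$ is a finite Markov chain. Under NI, the effort and margin at each level converge, and the demotion probabilities have positive limits, so \eqref{eq:balance} determines the $q_i$.}

\begin{lemma}\label{lem:cross}
For either agent, almost surely,
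\begin{gather}
\avg{\one\{i_t=i\}P(w_t)}=\avg{\one\{i_t=i+1\}Q(w_t)}\qquad(1\le i<I),\label{eq:balance}\\
L=\sum_i(I-i)q_i+c\avg{a_t}.\label{eq:loss}
\end{gather}
\end{lemma}

\begin{lemma}\label{lem:NG}
Let the thresholds be incremental, and put $\delta=\om_I^\sNG-\om_{I-1}^\sNG>0$. Almost surely,
\[
L^\sNG\le Q(\uw_I^\sNG)+0.02-c^\sNG\gamma\delta<1.02 .
\]
\end{lemma}

Lemma~\ref{lem:NG} says that, however long the ladder is, the honest agent loses little more than one level's reward.

\subsection{Analysis of the utility gap}

\begin{theorem}\label{thm:criterion}
For incremental thresholds with $I\ge3$, we have $\hat u^\sNG>\hat u^\sNI$ almost surely if $l\le I-2$, or if $l=I-1$ and $c^\sNG\ge3c^\sNI$.
\end{theorem}

Thus it suffices to put the top two thresholds beyond the reach of gaming, and the top one alone suffices when the costs are far apart. The main theorem follows because its hypothesis forces one of these two cases.

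\begin{theorem}[{\cite[Theorem 4.3]{HAL}}]\label{thm:main}
Suppose $\uw_1^\sNG\le0$, and let $\mu_1,\dots,\mu_I$, $I\ge3$, be returned by Algorithm 1 of \cite{HAL}. Put $\sigma^g=\sigma(\alpha\ow_2^g)$ for $g\in\{\sNG,\sNI\}$, and $\Delta w^\sNG=\max_i(\ow_i^\sNG-\uw_i^\sNG)$. If
\begin{equation}\label{eq:H}
\begin{split}
\Delta\mu\le{}&\frac{2\sigma^\sNI-1}{\sigma^\sNI}\left(\frac{2\sigma^\sNI-1}{(\sigma^\sNI)^2}\ow_l^\sNI-\uw_2^\sNI-\frac{c^\sNG}{c^\sNI\sigma^\sNI}\Delta w^\sNG\right)\\
&-\frac{r}{c^\sNI\sigma^\sNI}\left(\frac{\sigma^\sNG(2\sigma^\sNI-1)}{\sigma^\sNI(2\sigma^\sNG-1)}-1\right),
\end{split}
\end{equation}
then $\hat u^\sNG>\hat u^\sNI$ almost surely.
\end{theorem}

\section{Numerical Examples}\label{sec:examples}

This section describes the scope of Theorem~\ref{thm:main} and is not used in its proof. The first two examples take $r=\alpha=1$, $\Delta\mu=4$ and the costs below, both of which satisfy Assumption~\ref{asm}. The table lists the rounded intervals $[\uw_i,\ow_i]$.
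\begin{center}
\begin{tabular}{lccc}
\toprule
 & bottom & interior & top\\
\midrule
$c^\sNG=0.2$ & $[-0.71,\,2.95]$ & $[-5.61,\,3.14]$ & $[-5.19,\,-0.63]$\\
$c^\sNI=0.033$ & $[-24.30,\,4.99]$ & $[-54.42,\,5.17]$ & $[-30.37,\,-0.12]$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{On an instance of the theorem}
For $\gamma=0.9$, the nine thresholds $0,4,\dots,32$ pass the algorithm's tests. Here $l=8$, the right side of \eqref{eq:H} is about $5.0$, and $\hat u^\sNG\approx8.30>7.93\approx\hat u^\sNI$. Two steps in \cite[Appendix D]{HAL} fail on this instance. The formula $l=\lfloor-\uw_2^\sNI/\Delta\mu\rfloor+1$ gives $14$. The bound $q_l^\sNI>2\sigma^\sNI-1\approx0.99$ is also false: NI essentially alternates between levels $8$ and $9$, and $q_l^\sNI\approx0.51$.

\subsection{On two-level ladders}
For $\gamma=0.1$ and the cap $M=5$, the algorithm returns the thresholds $0,4$. The right side of \eqref{eq:H} is about $59$ if the index $2$ means the top level, and about $25$ if it means the interior constants. So \eqref{eq:H} holds on either reading. NI games at both levels, with effort below $5$ and $q_1<0.01$, so $\hat u^\sNI>1.8$. NG has average effort at least $(1-\gamma)\ow_1^\sNG>2.6$, so $\hat u^\sNG<1.5$. The statement is therefore false for $I=2$.

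\subsection{On the abstention function}
Replace $h$ by $2\eta(1-\eta)$, a member of the family used in the experiments of \cite{HAL}. Now $P'$ and $F'$ are positive everywhere and monotone in their tails, so for small $c$ each $G(i,\cdot)$ has exactly one local maximizer. Fix a small $c^\sNG$ with $v:=2\sigma^\sNG-1>1/2$ and an output of the algorithm with $I\ge3$, and let $c^\sNI\to0$. Then $\sigma^\sNI\to1$, $c^\sNI\ow_i^\sNI\to0$ and $c^\sNI\uw_2^\sNI\to-2$. Since $c^\sNG\Delta w^\sNG\le1+v$ by \eqref{eq:window}, the right side of \eqref{eq:H} times $c^\sNI$ has limit at least $\frac32-v-\frac1{2v}>0$. So \eqref{eq:H} eventually holds, yet $\hat u^\sNI\to I>\hat u^\sNG$. Any proof of Theorem~\ref{thm:main} must therefore use the particular $h$ of the model, as ours does through Lemma~\ref{lem:const}.

\section{Conclusion and Limitation}

The long-term advantage of improvement comes from two facts: the honest agent pays only for depreciation, and an agent that does not game at the top level cannot stay there. Level crossings turn these facts into a proof. Like \cite[Theorem 4.3]{HAL}, our result compares two myopic policies and says nothing about farsighted agents. Lemma~\ref{lem:cross} holds for any abstention function, but our constants do not, and by Section~\ref{sec:examples} an extension would need a different hypothesis.

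\appendix

\section{Related Works}\label{app:related}

\paragraph{Strategic classification.} Hardt et al.\ \cite{Hardt} formulated classification against agents who manipulate their features, and Kleinberg and Raghavan \cite{KR} asked when a decision rule induces productive effort. Effort that accumulates over time is studied in \cite{Harris}, and abstention against strategic agents in \cite{Abstain}.

\paragraph{Multi-stage models.} The model, the best response \eqref{eq:br}, incremental thresholds and condition \eqref{eq:H} are due to \cite{HAL}. So are two observations that we reprove: the NG attribute never falls below the effort window, and balance between adjacent levels cancels the drift term in the utility. The companion paper \cite{HAL2} treats deterministic classifiers and farsighted agents with discount factor $\beta$. It identifies $(1-\beta\gamma)c^\sNG$ as the effective price of improvement, and our telescoping of effort is the undiscounted form of that idea.

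\paragraph{Sample-path methods.} Deriving balance equations by counting crossings is classical in queueing theory \cite{Brill,ES}. The only probabilistic result our proof needs is that uniformly bounded martingale differences have time average zero almost surely. This follows from Azuma's inequality \cite{Azuma} and the Borel--Cantelli lemma.

\section{Supplementaries of Section~\ref{sec:policy}}\label{app:policy}

\begin{proof}[Proof of Lemma~\ref{lem:const}]
We have $P'=\frac14(1-\tau^2)(3\tau^2+2\tau)$ and $F'=\frac32\tau^2(1-\tau^2)$. Note that $\partial_wG(i,w)>0$ implies $\ow_i>w$, because $G(i,\cdot)$ tends to $-\infty$.

\emph{Interior levels.} A local maximizer exists only if $c<3/8$, and then there are exactly two. They are $\ow_2>0$ at $\tau=v$ and $w'<0$ at $\tau=-\sqrt{1-v^2}$, where
\[
c=\tfrac32v^2(1-v^2),\qquad v^2=\tfrac12\bigl(1+\sqrt{1-8c/3}\bigr).
\]
The derivative in $c$ of a critical value is minus the critical point. So $G(2,\ow_2)$ decreases in $c$ and $G(2,w')$ increases. At $c=0.21$,
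\[
v=0.9119\ldots,\quad \ow_2=3.0780\ldots,\quad w'=-0.8719\ldots,\quad G(2,\ow_2)=0.112\ldots<0.114\ldots=G(2,w').
\]
Assumption~\ref{asm} therefore forces $c<0.21$, and with it $v>0.91$, $\ow_2>3.07$ and $G(2,\ow_2)>0.11$.

The product $ce^{\ow_2}=\frac32v^2(1+v)^2$ decreases in $c$. Also $1-v^2\ge\frac23c$ and
\[
1-v^3=\frac{2c}3\left(\frac1{v^2}+\frac1{1+v}\right)\in(c,\,1.155c),
\]
so $1-P(\ow_2)=\frac12(1-v^2)+\frac12(1-v^3)\ge\frac56c$.

Let $y=1.05/c>5$. Then $1-F(y)\le6e^{-y}\le30e^{-5}/y<0.193c$. Hence $G(2,-y)=1.05-F(y)<0.11$, which gives $\uw_2\le-y<-5$. By \eqref{eq:window}, $c(\ow_2-\uw_2)=v^3+F(-\uw_2)$, and this lies strictly between $2-1.155c-0.193c$ and $2-c$. This proves (ii).

\emph{Bottom level.} At $\tau=0.892$ we have $P'>0.213>c$ and $P>0.752$. This proves (i).

\emph{Top level.} The derivative $\partial_wG(I,w)=P'(-w)-c$ is negative at $w=0$. At $\tau=-0.32$, where $w>-2/3$ and $Q<0.068$, it exceeds $0.212-c>0$. Between these two points there is thus a local maximizer with value above $G(I,0)=0$. Since $G(I,\cdot)\le0$ on $[0,\infty)$, Assumption~\ref{asm} forces $\ow_I<0$, and (iii) follows. In particular $P'(-w)\le c$ for all $w\ge0$, and $\tau=6/7$ gives $c\ge78/2401>0.032$.
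\end{proof}

\section{Supplementaries of Section~\ref{sec:long}}\label{app:long}

\subsection{Auxiliary Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
Up to any time, the numbers of moves $i\to i+1$ and $i+1\to i$ differ by at most one. The indicator of a move minus its conditional probability is a bounded martingale difference, so its time average is zero almost surely. This gives \eqref{eq:balance}. Summing \eqref{eq:balance} over $i$ cancels the averages of the two middle terms in
\[
u_t=i_t+P(w_t)\one\{i_t<I\}-Q(w_t)\one\{i_t>1\}-ca_t ,
\]
which gives \eqref{eq:loss}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:NG}]
We drop the superscript NG. We claim that $x_t\ge\um_{i_t}$ for all $t$, so that $z_t=\max\{x_t,\om_{i_t}\}$ by \eqref{eq:br}. At level $1$ this is (a). If it holds at time $t$ and $j=i_{t+1}\ge2$, then $x_{t+1}\ge\gamma\om_{i_t}\ge\gamma\om_{j-1}\ge\um_j$ by (b) and (c). This proves the claim, and so $w_t\ge\ow_{i_t}$. Moreover $z_{t+1}\le\max\{\gamma z_t,\om_I\}$ and $\om_I>0$. So eventually $z_t\le\om_I$, with equality whenever $i_t=I$. Put $b=Q(\ow_I)<0.068$.

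\emph{Levels.} By \eqref{eq:balance}, \eqref{eq:tail} and Lemma~\ref{lem:const}, we have $\frac34q_i\le\frac3{80}q_{i+1}$ for $i\le I-2$, and $0.79q_{I-1}\le bq_I\le b(1-q_{I-1})$. Therefore
\[
\sum_i(I-i)q_i\le q_{I-1}\sum_{k\ge1}\frac{k}{20^{k-1}}\le\frac{1.11\,b}{0.79+b}\le b+0.02 .
\]
The last step is $b(0.3-b)\le0.0158$, which holds for $b\le0.068$.

\emph{Effort.} Since $a_t=z_t-\gamma z_{t-1}$, condition (c) gives
\[
\avg{a_t}=(1-\gamma)\avg{z_t}\le(1-\gamma)\om_I=\om_I-\gamma\om_{I-1}-\gamma\delta\le\om_I-\um_I-\gamma\delta .
\]
By \eqref{eq:window},
\begin{equation}\label{eq:topwidth}
c(\om_I-\um_I)=Q(\uw_I)-b<1 .
\end{equation}
When the two estimates are added in \eqref{eq:loss}, $b$ cancels and the lemma follows.
\end{proof}

We record three further facts, which use Definition~\ref{def:inc} only through (b) at $i=I$. Let $\lambda=c^\sNG/c^\sNI$. Lemma~\ref{lem:const} and that condition give
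\begin{equation}\label{eq:gaps}
\ow_2^\sNI\ge\ow_2^\sNG+\ln\lambda,\qquad \mu_I-\mu_{I-1}>\ow_2^\sNG-\ow_I^\sNG>3.07 .
\end{equation}
If $l<I$, then $-\mu_I<\uw_I^\sNI$, so $G^\sNI(I,-\mu_I)>G^\sNI(I,\ow_I^\sNI)>0$. Together with \eqref{eq:tail}, this says
\begin{equation}\label{eq:m}
c^\sNI\mu_I>m:=Q(-\mu_I)>0.79 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:criterion}}

\begin{proof}
Here $q_i$ refers to NI. Its attribute tends to $0$, so by \eqref{eq:br} it eventually exerts no effort at a level $i>l$, and its margin there tends to $-\mu_i$.

\emph{Case $l\le I-2$.} Now $\mu_I>\mu_{I-1}>-\uw_2^\sNI>5$. By \eqref{eq:balance} and \eqref{eq:tail}, $q_I\le q_{I-1}/20$ and $\frac34q_{I-1}\le q_{I-2}\le1-q_{I-1}$. So $q_{I-1}\le4/7$, and
\[
L^\sNI\ge2-q_{I-1}-2q_I\ge2-1.1\cdot\tfrac47>1.02>L^\sNG .
\]

\emph{Case $l=I-1$ and $\lambda\ge3$.} We show that $K:=m+0.02-c^\sNI\delta$ separates the two losses.

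By \eqref{eq:m} and Lemma~\ref{lem:const}, $c^\sNG\om_I^\sNG>3\cdot0.79-0.21\cdot\frac23>2$. With \eqref{eq:topwidth}, (b) and (c), this gives
\[
\gamma\om_I^\sNG>\um_I^\sNG>\tfrac12\om_I^\sNG>0 .
\]
Hence $\gamma>1/2$, so $c^\sNG\gamma>c^\sNI$. Also $-\mu_I<\uw_I^\sNG<0$, so $Q(\uw_I^\sNG)<m$. Lemma~\ref{lem:NG} now yields $L^\sNG<K$.

At level $I-1$, NI is eventually promoted with probability $p=P(\ow_2^\sNI)$. Its effort there tends to
\[
\om_{I-1}^\sNI\ge\om_{I-1}^\sNG+\ln3>\mu_I-\tfrac23-\delta+\ln3 ,
\]
by \eqref{eq:gaps}. Using $1\ge p+\frac56c^\sNI$, then \eqref{eq:m} and $c^\sNI>0.032$, its loss per step at that level is
\begin{equation}\label{eq:step}
1+c^\sNI\om_{I-1}^\sNI>p+m+c^\sNI\bigl(\tfrac16+\ln3\bigr)-c^\sNI\delta>p+m+0.04-c^\sNI\delta .
\end{equation}
Let $s=q_{I-1}+q_I$. By \eqref{eq:balance}, $pq_{I-1}=mq_I$, that is, $(p+m)q_{I-1}=ms$. Since $\mu_I>2/c^\sNG>9$, we have $m>0.99>1-\frac56c^\sNI\ge p$, so $s/2\le q_{I-1}\le s$. By \eqref{eq:step}, level $I-1$ therefore contributes at least $Ks$ to \eqref{eq:loss}. The lower levels contribute at least $2(1-s)\ge K(1-s)$. Thus $L^\sNI\ge K$.
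\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Write $\varsigma=\sigma^\sNI$. By \eqref{eq:gaps}, $\varsigma>\sigma^\sNG>1/2$, so the term subtracted on the second line of \eqref{eq:H} is positive. Dropping it gives
\[
0<\Delta\mu\le\frac{2\varsigma-1}{\varsigma^2}\left(\frac{2\varsigma-1}{\varsigma}\,\ow_l^\sNI-\varsigma\,\uw_2^\sNI-\lambda\,\Delta w^\sNG\right).
\]
The three coefficients involving $\varsigma$ lie in $(0,1)$, and $\uw_2^\sNI<0$. Replacing them by $1$ and applying the lower bound of Lemma~\ref{lem:const}(ii) to NG, we get
\begin{equation}\label{eq:H1}
c^\sNI\Delta\mu<c^\sNI\bigl(\max\{\ow_l^\sNI,0\}-\uw_2^\sNI\bigr)-2+1.35c^\sNG .
\end{equation}

Suppose $l\ge I-1$. Since $\ow_I^\sNI<0$, the upper bound of Lemma~\ref{lem:const}(ii) for NI turns \eqref{eq:H1} into
\begin{equation}\label{eq:H2}
1+\Delta\mu+\ow_2^\sNI\,\one\{l=I\}<1.35\lambda .
\end{equation}
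As $\Delta\mu>3.07$ by \eqref{eq:gaps}, this gives $\lambda>3$. If $l=I$, then \eqref{eq:gaps} and \eqref{eq:H2} would give $1.35\lambda-\ln\lambda>7.14$. But $1<\lambda<0.21/0.032<6.6$, and on this range $1.35\lambda-\ln\lambda$ is increasing and below $7.03$. So either $l\le I-2$, or $l=I-1$ and $\lambda>3$. For $I\ge4$ the thresholds are incremental, and Theorem~\ref{thm:criterion} completes the proof.

For $I=3$, where we have assumed only the algorithm's final test, \eqref{eq:H} cannot hold at all. If $l=2$, then \eqref{eq:H2} gives $c^\sNI\mu_3=2c^\sNI\Delta\mu<2.7c^\sNG<0.57$, contrary to \eqref{eq:m}. If $l=1$, then $\Delta\mu>-\uw_2^\sNI$, so \eqref{eq:H1} gives $c^\sNI\ow_1^\sNI>1$. Then $G^\sNI(1,\ow_1^\sNI)<0=G^\sNI(1,0)$, contrary to \eqref{eq:window} and $\uw_1^\sNI\le0$.
\end{proof}

\end{document}
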